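# Implicit Oracles Bypass Uniform Lower Bounds for Stochastic Convex Optimization

Claude

*Autonomous unpublished manuscript*

This note determines the gap that a single Lipschitz convex objective can force at *every* step of a run when the oracle returns sampled functions, and proves that a polynomially larger gap can be forced when it returns only sampled values and gradients.

Yu and Zhang call a lower bound for a fixed method *uniform* if one problem witnesses it at all times $t$. Separately, they ask whether an *implicit* oracle, which hands over the whole sampled function, can escape the lower bounds for the usual *explicit* oracle. For their quadratic example the answer is no. We put the two notions together and ask whether the uniform lower bound for convex objectives depends on the oracle. It does in every dimension $d\ge2$.

- With the implicit oracle, the threshold is
$$t^{-a_d+(\kappa_d+o(1))/(\log\log t)^2},\qquad a_d=\Big(\frac1{\sqrt2}+\frac1{\sqrt d}\Big)^2=\frac12+\sqrt{\frac2d}+\frac1d,$$
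with the sharp constant $\kappa_d$ given in (3).
- With the explicit oracle, the exponent $b_d$ equals $a_d$ for $d=1$ and is strictly smaller for all $d\ge2$.
- The two exponents approach the minimax value $1/2$ at different speeds: $b_d=\frac12+(1+o(1))\frac{\log d}{d}$.

Section 1 sets up the model and Section 2 reviews earlier bounds. Section 3 builds the methods that limit what a lower bound can achieve. Sections 4 and 5 treat the two oracles.

## 1. Oracle Model and Uniform Lower Bounds

Norms are Euclidean and logarithms are natural. The constants $c,C>0$ may depend on $d$ and on the problem or construction at hand, but never on time.

**Problem** The feasible region is $W=[-1,1]^d$. A problem is a jointly measurable pair $F(x;\omega)\in\mathbb R$, $G(x;\omega)\in\mathbb R^d$ together with a law for $\omega$. We require that $f=\mathbb EF(\cdot;\omega)$ be convex and that, for all $x\in W$,
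$$\mathbb EG(x;\omega)\in\partial f(x),\qquad \mathbb EF(x;\omega)^2\le1,\qquad \mathbb E|G(x;\omega)|^2\le1. \tag{1}$$
Thus $f$ is 1-Lipschitz. In our hard problems $F(\cdot;\omega)$ is Lipschitz and $G$ is a Clarke subgradient of it. Our methods need no relation between $F$ and $G$.

**Oracle** Let $\omega_1,\omega_2,\dots$ be iid. At the query $w_t$, the explicit oracle returns $F(w_t;\omega_t)$ and $G(w_t;\omega_t)$. The implicit oracle returns the functions $F(\cdot;\omega_t)$ and $G(\cdot;\omega_t)$.

**Method** A method is a deterministic measurable rule that chooses $w_t\in W$ from the earlier answers, producing one infinite run. We write $\operatorname{gap}(x)=f(x)-\min_Wf$ and $\epsilon_t=\mathbb E\operatorname{gap}(w_t)$.

### 1.1 Definition of the uniform rate

A positive function $\ell$ is a *uniform lower bound* if
$$\boxed{\text{for every method there is a problem with }\ \inf_t\ \epsilon_t/\ell(t)>0.}$$
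Up to a constant factor, this is the uniform variant in Section 1.1 of Yu and Zhang, required of every method. We let $b_d$ be the infimum of those $b$ for which $t^{-b}$ is a uniform lower bound under the explicit oracle.

Our lower bounds hold pathwise, for a random problem chosen before the method.

**Lemma 1.** *Suppose $\ell$ is eventually nonincreasing and $\ell(et)\ge c\,\ell(t)$. Suppose a random problem satisfies, for every method,*
$$\sum_N\Pr\Big(\min_{t\le e^N}\operatorname{gap}(w_t)<\ell(e^N)\Big)<\infty .$$
*Then $\inf_t\operatorname{gap}(w_t)/\ell(t)>0$ almost surely, and $\ell$ is a uniform lower bound.*

*Proof.* By Borel–Cantelli, almost surely all gaps are positive and $\operatorname{gap}(w_t)\ge\ell(et)$ for large $t$. By Fubini's theorem, for almost every problem the infimum is positive almost surely. Its expectation is then a positive lower bound on $\inf_t\epsilon_t/\ell(t)$. □

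### 1.2 The profiles of an objective

A *profile* is a nonnegative, nondecreasing, 1-Lipschitz function $u$ on $[0,\infty)$. We always write $h(s)=s-u(s)$, which is also nondecreasing.

Given $f$, put
$$K(s)=\{x\in W:\operatorname{gap}(x)\le e^{-s}\},\qquad D(s)=K(s)-K(s).$$
Let $\lambda_i(s)$ be the largest radius of a centered $i$-dimensional ball in $D(s)$, and set $u_i(s)=1+\log(2\sqrt d/\lambda_i(s))$. Convexity gives $e^{-\Delta}D(s)\subseteq D(s+\Delta)\subseteq D(s)$ for $\Delta\ge0$. Hence $1\le u_1\le\dots\le u_d$ are profiles. Along its $i$th axis, $K(s)$ has width of order $e^{-u_i(s)}$, so $e^{-h_i(s)}$ is the ratio of height to width.

## 2. Existing Lower Bounds for a Fixed Objective

The minimax gap for Lipschitz convex objectives is of order $t^{-1/2}$ under either oracle (Nemirovski and Yudin, 1983; Agarwal et al., 2009), with a different hard problem for each $t$.

The closest work on one fixed problem is by Hinder and Jiang (2026). For convex Lipschitz samples in finite dimension, they give a method with gap $o(t^{-1/2})$ on each problem. They match it by nesting infinitely many hard instances in one dimension. Antos and Lugosi (1998) proved fixed-distribution lower bounds in learning theory. Zhu et al. (2016) measure the difficulty of one objective against its hardest local alternative. Foster et al. (2019) separate the two kinds of oracle by a logarithmic factor for a different task, that of finding small gradients.

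### 2.1 Limitations of these bounds

The fixed-problem lower bounds above, like Theorem 2 of Yu and Zhang, concern infinitely many $t$ and leave the remaining times open. The hardest local alternative changes with $t$. None of these results gives a uniform lower bound for the convex class.

The obstacle is Hodges' superefficiency device (see Vovk, 2009): a method may round its estimate to a guess, and it may change the guess at every step. Here is a heuristic. If the gap is $|x-x^*|^p$, then $t$ samples locate $x^*$ to within $t^{-1/(2p-2)}$ (Ramdas and Singh, 2013), and $t$ guesses gain a further factor $t^{-1/d}$. The resulting exponent $\frac p{2p-2}+\frac pd$ has minimum $a_d$. A proof must also handle objectives whose growth varies with both scale and direction. Variation with direction is what separates the oracles.

## 3. A Method That Tries Every Guess

Given a log-budget $\tau$, call a level $S\in[\tau/2,3\tau]$ *reachable* if there are $s_1,\dots,s_d\in[0,S]$ such that the numbers $n_i=u_i(S)-u_i(s_i)$ satisfy $\sum_in_i\le\tau+\log\tau$ and, for each $i$,
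$$\begin{aligned}
&2h_i(s_i)\le\tau&&\text{(implicit oracle)},\\
&2h_i(s_i)+\textstyle\sum_{j<i}n_j\le\tau\quad\text{or}\quad s_i=\tau/2&&\text{(explicit oracle)}.
\end{aligned}\tag{2}$$
Coordinate $i$ will be estimated down to level $s_i$ and then guessed among about $e^{n_i}$ values.

We need three tools. They use John's ellipsoid, restarts with halving radii (Juditsky and Nesterov, 2014), and the majority and cutting-plane arguments of Nemirovski and Yudin (1983).

**Lemma 2.** *There is a finite set $\mathcal U$ of orthonormal bases with the following property. For any $f$ and any $d+1$ levels, there is a basis in $\mathcal U$ in which, for each of these levels $s$ and each $i$:*

*(a) every $z\in D(s)$ with $z_1=\dots=z_{i-1}=0$ has $|z|\le Ce^{-u_i(s)}$;*

*(b) some such $z$ has $z_i\ge ce^{-u_i(s)}$.*

*Proof.* The set $D(s)$ lies between an ellipsoid and its $\sqrt d$-dilate. The semi-axes, in decreasing order, are comparable to $e^{-u_i(s)}$. Let $O$ be the orthogonal matrix whose columns are the axis directions, written in the chosen basis.

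A generic basis makes all leading principal minors of the $d+1$ matrices $O$ nonzero. This condition is open, and the space of $(d+1)$-tuples of frames is compact. So there are a finite $\mathcal U$ and $c>0$ such that some basis in $\mathcal U$ always makes these minors at least $c$ in modulus. The leading blocks of $O$ then have inverses of norm at most $1/c$.

Write $z=O\zeta$. In (a), we have $|\zeta_j|\le Ce^{-u_i(s)}$ for $j\ge i$, and the equations $z_1=\dots=z_{i-1}=0$ bound the other $\zeta_j$. For (b), solve these equations with $\zeta$ supported on the first $i$ coordinates and $|\zeta|$ equal to the $i$th semi-axis. Then $|z_i|\ge c|\zeta|$. □

**Lemma 3.** *Given a nonempty compact convex $A\subseteq W$, an integer $N$, and $r,\eta\ge e^{-5N}$, one can compute $\hat x\in A$ with $CN^3\lceil\eta^{-2}\rceil$ explicit queries such that the following holds. If a minimizer $z$ of $f$ on $A$ satisfies*
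$$f(x)-f(z)\ge\eta|x-z|\quad\text{for all }x\in A\text{ with }|x-z|\ge r,$$
*then $|\hat x-z|<6r$ except with probability $CNe^{-N^2/8}$.*

*Proof.* Start from any point of $A$ with $\rho=2\sqrt d$. While $\rho\ge6r$, make $N^2$ independent runs of averaged projected stochastic subgradient descent from the current point. Each run has $n=\lceil(24/\eta)^2\rceil$ steps of size $\rho/\sqrt n$.

If the current point is within $\rho$ of $z$, each output has expected excess value at most $\rho/\sqrt n\le\eta\rho/24$. It therefore lies within $\rho/6$ of $z$ with probability at least $3/4$. By Hoeffding's inequality, more than half of the outputs do so, except with probability $e^{-N^2/8}$. Move to an output that is within $\rho/3$ of more than half of the outputs. It lies within $\rho/2$ of $z$, so we halve $\rho$. There are $O(N)$ rounds. □

**Lemma 4.** *Given $N$ and $V\ge e^{-5dN}$, one can compute a convex $P\subseteq W$ of volume at most $V$ with $CN^3e^N$ explicit queries such that the following holds, for a constant $C_0=C_0(d)$. If $s\le N/2$ and $C_0\le V/\operatorname{vol}K(s-2)\le eC_0$, then*
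$$K(s)\subseteq P,\qquad P-P\subseteq C\,D(s),$$
*except with probability $CNe^{-N^2}$.*

*Proof.* Using medians of means, $CN^2e^N$ queries estimate $f$ and $\mathbb EG$ at a point to accuracy $e^{-N/2}/(2\sqrt d)$, with failure probability $e^{-N^2}$.

Start with $P=W$. While $\operatorname{vol}P>V$, shrink the John ellipsoid of $P$ by one half about its center and inscribe a largest simplex. Let $v$ be the vertex with the largest estimated value, and let $\hat g$ be its estimated gradient, replaced by any unit vector if it is zero. Intersect $P$ with $\{x:\langle\hat g,x-v\rangle\le0\}$. The shrunken ellipsoid, recentered at $v$, lies in $P$ and loses half its volume. So $\operatorname{vol}P$ drops by a constant factor, and there are $O(N)$ rounds.

The simplex has volume at least $c\operatorname{vol}P$. For $C_0=1/c$, one of its vertices therefore lies outside $K(s-2)$. If the estimates are accurate, then $\operatorname{gap}(v)>2e^{-s}$, and so $\langle\hat g,x-v\rangle<0$ on $K(s)$. Thus $K(s)$ is never cut.

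Finally, $\operatorname{vol}K(s-2)\le e^{2d}\operatorname{vol}K(s)$. After an affine map, $K(s)$ contains the unit ball and has bounded volume. The same is then true of $P$, so $P$ has bounded diameter. □

**Proposition 1.** *For each oracle there is a method with the following property. On every problem and for all large $\tau$, if $S$ is reachable, then $\epsilon_t\le2e^{-S}$ for some $t\in[\tau,\tau^Ce^\tau]$.*

*Proof.* **The method.** It runs in nonempty epochs $N=1,2,\dots$. A *plan* specifies a basis in $\mathcal U$, a volume $V\in[e^{-5dN},e^{5dN}]$, and numbers $\mu_i,r_i,\eta_i\in[e^{-5N},e^{5N}]$, all integer powers of $e$. With the explicit oracle it also marks some coordinates as *read*, and it begins by computing $P$ from Lemma 4. There are $N^{O(1)}$ plans.

Let $M_i=\lceil15r_i/\mu_i\rceil$. For every word $(c_1,\dots,c_d)$ with integer entries $0\le c_i<M_i$, build a point $x$ one coordinate at a time in the plan's basis:

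1. Let $A$ be the slice of $W$ on which the first $i-1$ coordinates equal $x_1,\dots,x_{i-1}$.
2. If $i$ is read, let $\hat x$ be any point of $A\cap P$. Otherwise obtain $\hat x$ from Lemma 3 applied to $A,r_i,\eta_i$.
3. Let $x_i$ be the point of $\mu_i(c_i+M_i\mathbb Z)$ nearest to $\hat x_i$.

Words with a common prefix share their computations. With the implicit oracle, all calls at depth $i$ reuse one batch of sampled functions, which is fresh for that depth. At the end, play the resulting points in lexicographic order of the words. Play the origin if a slice was empty or the point is infeasible. Pad all routines with dummy queries, so that the schedule is deterministic.

The *size* of a plan is
$$\prod_iM_i+\sum_{i\text{ not read}}M'_i\lceil\eta_i^{-2}\rceil,$$
where $M_i'=1$ for the implicit oracle and $M_i'=\prod_{j<i}M_j$ for the explicit one. Epoch $N$ executes every plan of size at most $N^2e^N$. It ends by time $CN^Ce^N$.

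**A successful plan.** Let $N=\lceil\tau\rceil$, and take the basis that Lemma 2 gives for $S,s_1,\dots,s_d$. Let $z^{(i)}\in D(S)$ be the vectors from part (b). By averaging $d$ segments, we see that $K(S)$ contains a translate of $\sum_i[0,z^{(i)}/d]$. The edges form a triangular system. So for suitable $\mu_i\asymp e^{-u_i(S)}$, there is $x^\circ\in K(S)$ with $x_i^\circ\in\mu_i\mathbb Z$ for all $i$.

In the explicit case, mark $i$ as read when $s_i=\tau/2$, and choose $V$ as in Lemma 4 for $s=\tau/2$. By part (a), we can choose $r_i\asymp e^{-u_i(s_i)}$ larger than the diameter of every depth-$i$ slice of $K(s_i-1)$. For read coordinates, we make it larger than those of $P$ as well, on the event that Lemma 4 succeeds. Choose $\eta_i\asymp e^{-h_i(s_i)}$ with $\eta_i\le e^{-s_i}/r_i$.

These numbers lie in the allowed ranges, and $M_i\le Ce^{n_i}$. By reachability the size is at most $C\tau e^\tau$, so the plan is executed.

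Consider the word $c_i=x_i^\circ/\mu_i\bmod M_i$, and suppose its first $i-1$ coordinates came out equal to those of $x^\circ$. If $i$ is read, then $|\hat x-x^\circ|<r_i$. Otherwise a minimizer $z$ on $A$ lies in $K(S)$, so $|z-x^\circ|<r_i$. Points of $A$ at distance $r_i$ from $z$ lie outside $K(s_i-1)$. Their values exceed $f(z)$ by at least $e^{1-s_i}-e^{-S}\ge\eta_ir_i$. By convexity Lemma 3 applies, and it gives $|\hat x-x^\circ|<7r_i$.

Since $7r_i<M_i\mu_i/2$, in both cases $x_i=x_i^\circ$. So, at a time that does not depend on the samples, the method plays $x^\circ$ except with probability $CNe^{-N^2/8}$. All gaps are at most $2\sqrt d$, and the claim follows. □

## 4. The Uniform Lower Bound for the Implicit Oracle

Put
$$m=\sqrt{2/d},\quad q=\frac1{1+m},\quad\Lambda=\log(1+m),\quad a_d=\frac1{2q^2},\quad\kappa_d=\frac{a_d\Lambda^2}{4m}. \tag{3}$$
Let $\ell_\kappa(t)=t^{-a_d+\kappa/(\log\log t)^2}$ for $t\ge16$, extended as a constant for smaller $t$.

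**Theorem 1.** *Consider the implicit oracle.*

*(i) If $\kappa<\kappa_d$, then $\ell_\kappa$ is a uniform lower bound, even when every sampled function is convex. In particular, $t^{-a_d}$ is one.*

*(ii) One method has $\liminf_t\epsilon_t/\ell_\kappa(t)=0$ on every problem and for every $\kappa>\kappa_d$.*

*Proof of (i).* Take
$$u(s)=qs\Big(m-\frac{\Lambda}{2\log s}\Big)$$
for large $s$, and interpolate linearly to $u(0)=0$. We may assume $c\le u'\le1-c$. Define $p_k$ by $u(p_k)=k\log2$, and set $g_k=e^{-h(p_k)}$. The ratios $g_{k+1}/g_k$ are bounded above by a constant less than 1.

Let $Q_0=W$, and let $Q_k$ be a uniformly chosen dyadic child of the cube $Q_{k-1}$. The oracle draws $k\ge1$ with probability $\pi_k\propto k^2g_k^2$ and returns $c\,(g_k/\pi_k)\operatorname{dist}(\cdot,Q_k)$, with its minimum-norm subgradient. Since $\sum g_k^2/\pi_k<\infty$, condition (1) holds for small $c$. The objective is $f=c\sum_kg_k\operatorname{dist}(\cdot,Q_k)$, whose minimum is 0.

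Given $N$, define $s$ and $S$ by
$$2h(s)=d\,\big(u(S)-u(s)\big)=N+\sqrt N .$$
Let $j$ be the first index with $p_j\ge s$, and $k$ the last with $p_k\le S$. The probability of drawing an index above $j$ within $e^N$ steps is at most $Ce^Nj^2g_j^2\le CN^2e^{-\sqrt N}$.

Replace all such answers by zero. Given $Q_j$, the resulting iterates are independent of $Q_k$. Each iterate is within $2^{-k}$ of at most $3^d$ of the $2^{d(k-j)}\ge ce^{N+\sqrt N}$ candidates for $Q_k$. Hence, except with probability $CN^2e^{-\sqrt N}$, the first $e^N$ iterates all have gap at least $cg_k2^{-k}\ge ce^{-S}$.

It remains to compute $S$. With $\nu=\Lambda/(2\log s)$, we have $h(s)=qs(1+\nu)$ and
$$u(S)=u(s)+m^2h(s)=s\big(m+(m-1)\nu\big).$$
Thus $\log(S/s)=\Lambda+O(\nu)$, and so $u(S)=qS(m-\nu+2\nu^2+O(\nu^3))$. Therefore
$$\frac S{2h(s)}=a_d\,\frac{m+(m-1)\nu}{(1+\nu)(m-\nu+2\nu^2+O(\nu^3))}=a_d\Big(1-\frac{\nu^2}m+O(\nu^3)\Big).$$
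This says $S=N\big(a_d-(\kappa_d+o(1))/\log^2N\big)$, and Lemma 1 applies. □

*Proof of (ii).* We use the method of Proposition 1. The coordinates may take turns being hard, so we find a reachable level by averaging over scales.

Choose $\theta$ with $q^2\Lambda^2/(4m)<\theta<q^2\kappa/a_d$. Write $L=\log S$, and set
$$\sigma(S)=\int_0^S\Big(q^2+\frac\theta{\log^2\max(s,e)}\Big)ds=S\big(q^2+\theta L^{-2}+O(L^{-3})\big).$$
Let $s_i(S)$ be the largest $s\le S$ with $h_i(s)\le\sigma(S)$, and let $n_i(S)=u_i(S)-u_i(s_i(S))$. It suffices to prove that
$$\textstyle\sum_in_i(S)\le2\sigma(S)\quad\text{for arbitrarily large }S. \tag{4}$$
Indeed, such an $S$ is reachable for $\tau=2\sigma(S)$, and
$$S=\tau\Big(a_d-\frac{a_d\theta/q^2+o(1)}{\log^2\tau}\Big).$$
Since $a_d\theta/q^2<\kappa$, Proposition 1 then gives the claim.

From $u_i(s)=s-h_i(s)$ we get
$$n_i(S)=S-s_i(S)-[h_i(S)-\sigma(S)]_+ .$$
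Let $\Omega_i=\{(s,S):0\le s<S,\ h_i(s)>\sigma(S)\}$. Its section at $S$ has length $S-s_i(S)$. The integral of $\sigma'$ over its section at $s$ is $[h_i(s)-\sigma(s)]_+$. So, for any bounded weight $\varphi\ge0$ with $\int S\varphi(S)\,dS<\infty$,
$$\int n_i\varphi=\iint_{\Omega_i}\big(\varphi(S)-\sigma'(S)\varphi(s)\big)\,ds\,dS\le\iint_{0\le s<S}\big[\varphi(S)-\sigma'(S)\varphi(s)\big]_+\,ds\,dS. \tag{5}$$
The right side no longer depends on the objective.

As in the sharpness proof for Hardy's inequality, we use a nearly critical weight. For small $\delta>0$, let $\varphi(S)=S^{-2-\delta}\log S$ for $S\ge e$, and let $\varphi=\varphi(e)$ on $[0,e]$. This weight is nonincreasing.

Write the inner integral on the right of (5) as $S\varphi(S)J(S)$, where $0\le J\le1$. Substituting $s=Se^{-x}$ shows that, for large $S$, we have $J(S)=\Phi(q^2+\theta L^{-2},\delta,1/L)$ with
$$\Phi(\beta,\delta,\lambda)=\int_0^X\big(e^{-x}-\beta e^{(1+\delta)x}(1-\lambda x)\big)dx .$$
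Here $X$ is the zero of the integrand near $\Lambda$. At $(q^2,0,0)$ this zero is simple, so $\Phi$ is smooth nearby. At that point $\partial_\lambda X=\Lambda/2$, and
$$\Phi=m^2q^2,\qquad\Phi_\beta=-m,\qquad\Phi_\lambda=-\Phi_\delta=:A,\qquad\Phi_{\lambda\lambda}=q\Lambda^2/2 .$$
Taylor's theorem gives
$$J(S)-\frac{m^2\sigma(S)}S=A\Big(\frac1L-\delta\Big)-\frac{m(1+m)\theta-q\Lambda^2/4}{L^2}+O\Big(\delta^2+\frac\delta L+\frac1{L^3}\Big).$$
The numerator of the middle term is positive by the choice of $\theta$.

Integrate over $L\ge L_0$ against $S\varphi(S)\,dS=Le^{-\delta L}dL$. The first term becomes the derivative of $ALe^{-\delta L}$, so its integral stays bounded as $\delta\to0$. The integral of the error term also stays bounded. The middle term gives a negative multiple of $\int_{L_0}^\infty e^{-\delta L}dL/L$, which diverges.

Since $dm^2=2$, inequality (5) shows that $\int(\sum_in_i-2\sigma)\varphi\to-\infty$. Any bounded range of $S$ contributes a bounded amount, so (4) holds. □

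## 5. Larger Uniform Lower Bounds for the Explicit Oracle

An explicit query gives information about one point. We exploit this by making the best value of coordinate $i$ depend, at every scale, on the preceding coordinates. Queries made under a wrong guess for those coordinates are then wasted.

**Proposition 2.** *Let $u_1\le\dots\le u_d$ be $\frac12$-Lipschitz profiles with $u_i(0)=0$. Suppose that for all large $\tau$ there are $0\le s_1\le\dots\le s_d\le S\le b\tau$ with*
$$2h_i(s_i)+\sum_{j<i}\big(u_j(s_i)-u_j(s_j)\big)\ge\tau\ \ \text{for all }i,\qquad\sum_j\big(u_j(S)-u_j(s_j)\big)\ge\tau. \tag{6}$$
*Then $b_d\le b$.*

*Proof.* **Boxes.** For each $i\le d$, fix a smooth $\chi_i:\mathbb R^i\to[0,1]$ that equals 1 on $[-\frac23,\frac23]^i$ and has compact support in $(-1,1)^i$. Fix $0<\alpha\le1/(32d^2)$ so small that the Hessian of $d\alpha\,\chi_i(\xi)\xi_i$ has norm at most 1 for each $i$. For a large constant $H$ and $k\ge0$, put
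$$n_{i,k}=\big\lceil e^{u_i(kH+H)-u_i(kH)}\big\rceil,\qquad\rho_{i,k}=\frac\alpha{4n_{i,k}},\qquad\gamma=\frac{\alpha^2e^{-H}}{64}\le\rho_{i,k}^2 .$$

On axis $i$, the level-0 interval is $[-1,1]$. A level-$k$ interval, rescaled to $[-1,1]$, has $n_{i,k}$ children of half-width $\rho_{i,k}$. Their centers form the set $Z_{i,k}=\{4l\rho_{i,k}:0\le l<n_{i,k}\}$. The children are disjoint and lie in $[-\alpha,\alpha]$. A level-$k$ box in $\mathbb R^i$ is a product of level-$k$ intervals on the first $i$ axes, and $\xi\in[-1,1]^i$ denotes its rescaled coordinates.

Draw a table of independent entries $z(i,k,I_1,\dots,I_{i-1})$, uniform on $Z_{i,k}$, where each $I_j$ ranges over the level-$k$ intervals on axis $j$.

**The objective.** Let $\psi_{j,k}$ be convex, with $\psi_{j,k}(0)=0$, $|\psi_{j,k}'|\le\alpha$, and
$$\psi_{j,k}'(x)=z+\gamma(x-z)/\rho_{j,k}^2\quad\text{on the child with center }z .$$
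It exists because $\gamma\le\rho_{j,k}^2$ makes the prescribed derivative increasing. Define
$$T_{i,k}(\xi)=\max\Big\{\tfrac12|\xi|^2,\ \tfrac1{16d}+\textstyle\sum_{j\le i}\psi_{j,k}(\xi_j)\Big\}.$$
The second argument lies in $[\frac1{32d},\frac3{32d}]$. It attains the maximum on $[-\alpha,\alpha]^i$, while the first attains it when $|\xi|_\infty\ge\frac12$.

For $z\in Z_{i,k}$, put
$$E_{i,k,z}(\xi)=T_{i,k}(\xi)-\tfrac12|\xi|^2-(d-i+1)\,z\,\chi_i(\xi)\xi_i. \tag{7}$$
This function vanishes near the boundary of the cube and has modulus at most $1/(8d)$. Moreover, $\frac12|\xi|^2+E_{i,k,z}$ is convex. Where $|\xi|_\infty<\frac23$ it is $T_{i,k}$ minus a linear function, and where $|\xi|_\infty>\frac12$ its Hessian is positive semidefinite.

Start from $f_0^{(i)}=\frac12(x_1^2+\dots+x_i^2)$. To obtain $f_{k+1}^{(i)}$, add $\gamma^kE_{i,k,z}(\xi)$ on each level-$k$ box $I_1\times\dots\times I_i$, with $z=z(i,k,I_1,\dots,I_{i-1})$. By the choice of $\psi$, induction shows that $f_k^{(i)}$ equals an affine function plus $\frac12\gamma^k|\xi|^2$ on each level-$k$ box. Each step therefore preserves local convexity, and hence convexity. Let $f_k=\sum_if_k^{(i)}$ and $f=\lim f_k$. Then $f$ is convex and $|f-f_k|\le\gamma^k/7$.

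Let $B_0=W$. Given $B_k=I_1\times\dots\times I_d$, let $B_{k+1}$ be its child with center coordinates $z_i=z(i,k,I_1,\dots,I_{i-1})$. On this child, the tilt in (7) cancels the linear parts of the $d-i+1$ copies of $\psi_{i,k}$. By induction,
$$f_k=\text{const}+\tfrac12\gamma^k\textstyle\sum_i(d-i+1)\xi_i^2\quad\text{on }B_k .$$
So on $\partial B_k$, the function $f$ exceeds its value at the center by at least $(\frac12-\frac27)\gamma^k$. Convexity gives
$$\operatorname{gap}(x)\ge\gamma^k/5\quad\text{for }x\notin B_k. \tag{8}$$

**The oracle.** Write $f=\bar f+\sum_{i,k}R_{i,k}$, where the smooth function $R_{i,k}$ collects the tilts added to $f_k^{(i)}$. The function $\bar f$ is deterministic. It is convex because it corresponds to the all-zero table.

For $j\le i$, level-$k$ intervals on axis $j$ have half-width at least $(\alpha/8)^ke^{-u_i(kH)}$. Hence
$$|R_{i,k}|+|\nabla R_{i,k}|\le C(\alpha/8)^ke^{-h_i(kH)} .$$
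The same estimate for the other terms of (7) shows that $\bar f$ is Lipschitz.

Let $\pi_{i,k}=e^{-2h_i(kH)}/(2d)$. These numbers sum to at most 1, since $h_i(s)\ge s/2$. With probability $\pi_{i,k}$ take $F=\bar f+R_{i,k}/\pi_{i,k}$, and with the remaining probability take $F=\bar f$. Let $G$ be a fixed bounded subgradient of $\bar f$ plus the gradient of the sampled term. The series $\sum R_{i,k}$ converges in $C^1$, so $\mathbb EG\in\partial f$. The second moments are bounded, and (1) holds after multiplying everything by a constant. Each answer depends on at most one table entry.

**The search.** Take $\tau=N+\sqrt N$ in (6), and call $(i,k)$ *hidden* if $kH\ge s_i$. Draw a reference table. Going through the levels in order, replace the entry that defines coordinate $i$ of $B_{k+1}$ by a fresh uniform value whenever $(i,k)$ is hidden. The position of this entry depends only on earlier levels, so the new table has the same law as the reference table. From now on, $B_k$ refers to the new table.

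Run the method on both tables with the same draws of $(i,k)$. An iterate $x$ of the reference run is independent of the fresh values. If its first $i$ coordinates lie in the projection of $B_k$, then all fresh values with indices $j\le i$ and $k'<k$ must equal values determined by $x$. This has probability at most
$$C\exp\Big(-\sum_{j\le i}\big[u_j(kH)-u_j(s_j)\big]_+\Big). \tag{9}$$

The runs can first receive different answers only when a hidden $(i,k)$ is drawn and the first $i-1$ coordinates of the query lie in the projection of $B_k$. By (9), (6) and $h_i'\ge\frac12$, the probability of this at a given step is at most
$$C\sum_i\sum_{kH\ge s_i}\exp\Big(-2h_i(kH)-\sum_{j<i}\big(u_j(kH)-u_j(s_j)\big)\Big)\le Ce^{-\tau}.$$
By (9) and (6) again, a reference iterate lies in $B_{\lceil S/H\rceil}$ with probability at most $Ce^{-\tau}$.

Now apply (8). Except with probability $Ce^{-\sqrt N}$, the first $e^N$ iterates on the new table all have gap at least
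$$c\gamma^{S/H}\ge c\exp\Big(-b\tau\Big(1+\frac{\log(64/\alpha^2)}H\Big)\Big).$$
Apply Lemma 1 and let $H\to\infty$. □

**Theorem 2.** *For the explicit oracle, $b_1=a_1=\frac32+\sqrt2$, while $b_d<a_d$ for every $d\ge2$. As $d\to\infty$,*
$$b_d=\frac12+(1+o(1))\frac{\log d}d .$$

*Proof.* **Dimension one.** Theorem 1(i) also holds for the weaker, explicit oracle. For $d=1$, the implicit condition in (2) implies the explicit one, so the proof of Theorem 1(ii) applies as well.

**Strict inequality.** Take $u_i(s)=y_is$ with $0<y_1\le\dots\le y_d\le\frac12$. Put
$$Y_i=\textstyle\sum_{j\le i}y_j,\qquad A_i=2(1-y_i)+Y_{i-1},\qquad A_i'=A_i+y_i .$$
The nondecreasing levels $s_1=\tau/A_1$, $s_{i+1}=s_iA_i'/A_{i+1}$ and $S=s_dA_d'/Y_d$ give equality throughout (6). Hence
$$1/b_d\ge\Psi(y_1,\dots,y_d):=Y_d\textstyle\prod_iA_i/A_i' .$$
For $d=2$, we have $\Psi(0.45,0.5)=1.51525/3.0225>1/2=1/a_2$.

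For $d\ge3$, first set every $y_i$ equal to $y=1-q<\frac12$. With $D_i=2(1-y)+iy$, we get $A_i=D_{i-1}$ and $A_i'=D_i$. The product telescopes and gives $\Psi=1/a_d$. Now decrease $y_1$ and increase $y_d$ at unit speed. The derivative of $\log\Psi$ is
$$2y\Big(\frac1{D_0D_1}-\frac1{D_{d-1}D_d}\Big)>0,$$
so $b_d<a_d$.

**Lower estimate of $b_d$.** Suppose $0<\delta\le1$ and $(1+\delta)^{d/2}<1+1/\delta$. For any problem, set
$$\tau=2s,\quad S=(1+\delta)s,\quad\Delta_j=u_j(S)-u_j(s),\quad Z_k=2\delta s+\textstyle\sum_{j\le k}\Delta_j .$$
If $Z_d\le2S$, then $S$ is reachable with all $s_j=s$. If $Z_{k-1}\le2u_k(S)$ for some $k$, take $s_j=s$ for $j<k$ and $s_j=S$ for $j\ge k$. Then (2) holds and $\sum_jn_j\le\tau-2h_k(S)\le\tau+C$. So $S$ is again reachable when $s$ is large.

If neither case occurs, then
$$\log\Big(1+\frac1\delta\Big)<\log\frac{Z_d}{Z_0}\le\sum_k\frac{\Delta_k}{2u_k(S)}\le\frac12\sum_k\log\frac{u_k((1+\delta)s)}{u_k(s)} .$$
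This cannot hold for all large $s$, since iterating it would contradict $\prod_ku_k(s)=O(s^d)$. Proposition 1 therefore gives $b_d\ge(1+\delta)/2$. For any fixed $\eta\in(0,1)$ and large $d$, we may take $\delta=2(1-\eta)(\log d)/d$.

**Upper estimate of $b_d$.** We let groups of coordinates contract in turn, in short bursts. Fix $0<\eta\le\frac18$, and let $\delta=2(1+\eta)(\log d)/d$, which is at most $\eta$ for large $d$. Put $y_l=\eta\delta(1+\eta)^{l-1}$ for $l\le M$, where $M$ is the first index with $y_M\ge\eta^2$. Let $\beta_1=1$ and $\beta_{l+1}=\beta_l+2\delta y_l$. Then $\beta_{M+1}\le1+8\eta\delta\le1+\delta$.

For each $T\in(1+\delta)^{\mathbb Z}$, let the profile $U_l$ rise with slope $\frac12$ from $y_lT$ to $y_l(1+\delta)T$ on $[\beta_lT,\beta_{l+1}T]$. Between these intervals it is constant. Since $\delta\le\eta$, we have $U_l\le U_{l+1}$.

Assign $U_l$ to $\lceil2\eta/\delta\rceil$ coordinates for each $l<M$, and assign $U_M$ to all remaining coordinates. At least $2/(\delta\eta^2)$ remain for large $d$, because
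$$(M-1)\Big\lceil\frac{2\eta}\delta\Big\rceil+\frac2{\delta\eta^2}=\Big(\frac{2\eta}{\log(1+\eta)}+o(1)\Big)\frac{\log(1/\delta)}\delta<d .$$

Given $\tau$, take the least $T\in(1+\delta)^{\mathbb Z}$ with $2(1-y_1)T\ge\tau$. Set $s_i=\beta_lT$ for coordinates in group $l$, and set $S=\beta_{M+1}T$. In group $l$ we have $2h_i(s_i)\ge2(1-y_l)T$. The earlier groups contribute at least
$$2\eta T\textstyle\sum_{l'<l}y_{l'}=2T(y_l-y_1)$$
to the first sum in (6). The last group alone contributes at least $2T$ to the second sum. So (6) holds, and
$$b_d\le\frac{(1+8\eta\delta)(1+\delta)}{2(1-\eta\delta)}=\frac12+(1+O(\eta))\frac{\log d}d .$$
Let $\eta\to0$. □

### 5.1 Remarks on the assumptions

The noise condition (1) is the bounded-variance condition used by Yu and Zhang. Our hard problems use it through rare, large samples. The sampled functions are convex in Theorem 1. In Proposition 2 only their mean is guaranteed to be convex, which is all that the stochastic first-order model requires. We do not know whether the separation persists for convex samples, and we have not determined $b_d$ exactly for any fixed $d\ge2$.

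The separation concerns a single run. If a different method may be used for each horizon, each horizon can be assigned one plan and one word from the implicit version of Proposition 1. No samples then need to be shared between words, so Theorem 1 holds for the explicit oracle too.

The methods of Section 3 serve to refute lower bounds. Their guarantee holds only at certain times, which depend on the problem, and it does not improve the minimax rate.

### 5.2 Why the implicit oracle helps

To refute a uniform lower bound, a method guesses the flat coordinates of a near-minimizer and estimates the steep ones. The correct steep coordinates depend on the guess. One sampled function serves all guesses at once, whereas one sampled gradient serves only the guess at which it was taken. This is the extra term $\sum_{j<i}n_j$ in (2). It vanishes for $d=1$, so a one-dimensional example such as that of Yu and Zhang cannot display it.

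## References

A. Agarwal, P. L. Bartlett, P. Ravikumar, and M. Wainwright. Information-theoretic lower bounds on the oracle complexity of convex optimization. In *NIPS*, 2009.

A. Antos and G. Lugosi. Strong minimax lower bounds for learning. *Machine Learning*, 30, 1998.

D. J. Foster, A. Sekhari, O. Shamir, N. Srebro, K. Sridharan, and B. Woodworth. The complexity of making the gradient small in stochastic convex optimization. In *COLT*, 2019.

O. Hinder and Y. Jiang. Asymptotic lower bounds for continuous optimization. arXiv:2609.34303, 2026.

A. Juditsky and Y. Nesterov. Deterministic and stochastic primal-dual subgradient algorithms for uniformly convex minimization. *Stochastic Systems*, 4, 2014.

A. Nemirovski and D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

A. Ramdas and A. Singh. Optimal rates for stochastic convex optimization under Tsybakov noise condition. In *ICML*, 2013.

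V. Vovk. Superefficiency from the vantage point of computability. *Statistical Science*, 24(1):73–86, 2009.

Y. Yu and X. Zhang. $O(1/\epsilon)$ lower bounds for convex optimization with stochastic oracles. Note, University of Alberta.

Y. Zhu, S. Chatterjee, J. Duchi, and J. Lafferty. Local minimax complexity of stochastic convex optimization. arXiv:1605.07596, 2016.
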